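# A Single Average Suffices to Represent $n$-gram Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete and Cotterell (2024) proved that transformer language models (LMs) with hard or sparse attention can exactly represent every $n$-gram LM. Their proof comprises four constructions, each of which steers attention to the last $n-1$ symbols. We show that no steering is needed. If the prefix is written as a numeral whose most significant digit is the newest symbol, then one unweighted average computes the numeral, and two comparisons recognize a history. This half-page argument uses one layer, one head, and zero queries and keys. It proves all four forms of the theorem at once and holds for soft attention as well. Its encodings grow with the position, so we add an independent short argument that recovers the original guarantees on boundedness and precision, again with a single head.

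## 1 Introduction

Formal models of computation are a standard tool for describing what the transformer architecture (Vaswani et al., 2017) can express; see Strobl et al. (2024) for a survey. For language models (LMs), the objects to be expressed are probability distributions over strings. A basic result in this setting, due to Svete and Cotterell (2024), is that every $n$-gram LM is also a transformer LM. They establish it for hard attention with $n-1$ heads, with $n-1$ layers, and with one head in one layer, and for sparse attention with $n-1$ heads.

Each case has its own construction, and together they take fourteen lemmata. All four constructions first make attention *find* the last $n-1$ positions and then combine the symbols found there. The first step requires a purpose-built scoring scheme, which must be analyzed for each type of attention. This raises a question: Does the theorem depend on finding those positions at all?

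| Padded prefix | Numeral | Interval assigned to the history |
|---|---|---|
| 0 0 **1 2** | **21**0 | $[210,219)$ |
| 0 0 1 2 2 **1 2** | **21**2.21 | $[210,219)$ |
| 0 0 1 **2 2** | **22**1 | $[220,229)$ |

*Figure 1: The construction for a 3-gram LM over $\{1,2\}$, in base 10 with padding symbol 0. The prefix is read backward as a numeral. Its last two symbols fix the interval in which the numeral lies.*

It does not. We let the head average over the entire prefix and give each position a scale exponentially larger than those before it. Symbols outside the history then affect only the low-order digits of the result, which a threshold ignores (Figure 1). This gives one model (Theorem 3.1) from which all four cases follow (Corollary 4.1). We then treat the resource bounds that accompany the original theorem (Theorem 5.1). Neither proof relies on an outside result.

## 2 Preliminaries

Fix an alphabet $\Sigma$ and two further symbols BOS and EOS. Write $\underline\Sigma=\Sigma\cup\{\mathrm{BOS}\}$ and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. An autoregressive LM assigns to $\boldsymbol y\in\Sigma^*$ the probability

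$$p(\boldsymbol y)=p(\mathrm{EOS}\mid\boldsymbol y)\prod_{i=1}^{|\boldsymbol y|}p(y_i\mid\boldsymbol y_{<i}).\tag{1}$$

**Definition 2.1.** LMs are **weakly equivalent** if they give every string the same probability.

Our subject is the following theorem.

**Theorem 2.1** (Informal; Svete and Cotterell, 2024). *Each $n$-gram LM is weakly equivalent to a hard attention transformer LM and to a sparse attention transformer LM.*

### 2.1 $n$-gram Language Models

Let $n\ge2$ and $m=n-1$; a unigram LM is a special bigram LM. A **padded prefix** is a string $\boldsymbol w=w_1\cdots w_t\in\mathrm{BOS}^m\Sigma^*$. We number positions from the first BOS, so $t\ge m$. The **history** of $\boldsymbol w$ is $w_{t-m+1}\cdots w_t$. The set $\mathcal H$ of all histories has $\sum_{i=0}^m|\Sigma|^i$ elements.

**Definition 2.2.** An LM is an **$n$-gram LM** if its next-symbol distribution depends on the padded prefix only through its history $\boldsymbol h$. We denote that distribution by $p(\cdot\mid\boldsymbol h)$.

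### 2.2 Transformer Language Models

We use the model of Svete and Cotterell (2024), restricted to dot-product scores and to linear maps within layers.

**Notation.** We write $[\![x]\!]$ for the one-hot encoding of $x$, $\mathbb 1\{\cdot\}$ for an indicator, $(\cdot\,;\cdot)$ for concatenation, and $\otimes$ for the Kronecker product.

**The architecture.** A representation function $\mathbf r\colon\underline\Sigma\times\mathbb N\to\mathbb R^D$ supplies the inputs $\mathbf x_j=\mathbf r(w_j,j)$. A **head** with linear maps $Q,K,V,O$ computes

$$\boldsymbol\alpha=\boldsymbol\pi\big(\langle Q\mathbf x_t,K\mathbf x_1\rangle,\dots,\langle Q\mathbf x_t,K\mathbf x_t\rangle\big),\qquad \mathbf a_t=\mathbf x_t+\sum_{j=1}^t\alpha_jV\mathbf x_j$$

and outputs $\mathbf a_t+O\mathbf a_t$ at position $t$. We always take $O=0$. A **layer** runs $H$ heads and maps their concatenated outputs to $\mathbb R^D$ with a linear combiner. A **transformer** stacks $L$ layers.

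**Attention types.** The function $\boldsymbol\pi$ turns a score vector $\mathbf s$ into a probability vector. **Hard** attention returns the uniform distribution on the maximal entries of $\mathbf s$. **Sparse** attention returns the probability vector closest to $\mathbf s$ in Euclidean norm (Martins and Astudillo, 2016). **Soft** attention returns $\mathrm{softmax}(\mathbf s)$.

**Definition 2.3.** A **transformer LM** consists of a transformer, a final transformation $F$, and an output matrix $\mathbf E$. If $\mathbf z$ is the transformer's output at the last position of the padded prefix, the next-symbol distribution is $\mathrm{softmax}(\mathbf E\,F(\mathbf z))$.

Our $F$ is always a ReLU multi-layer perceptron (MLP) with one hidden layer and output in $\mathbb R^{\mathcal H}$. Like the original constructions, we let the output sizes of $Q$, $K$, and $F$ differ from $D$; appending zero coordinates would make them equal.

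**The output matrix.** Following Svete and Cotterell (2024), set $E_{y,\boldsymbol h}=\log p(y\mid\boldsymbol h)$ for $y\in\overline\Sigma$ and $\boldsymbol h\in\mathcal H$. As there, zero probabilities call for extended reals, with $\log0=-\infty$, $e^{-\infty}=0$, and $0\cdot(-\infty)=0$. Then

$$\mathrm{softmax}(\mathbf E[\![\boldsymbol h]\!])=p(\cdot\mid\boldsymbol h).\tag{2}$$

By Eqs. (1) and (2), weak equivalence follows once $F(\mathbf z)$ is the one-hot encoding of the history for every padded prefix.

## 3 Uniform Attention Transformer LMs

We call a head **uniform** if $Q=K=0$. Such a head has no way to prefer one position to another. One of them is nevertheless enough.

**Theorem 3.1.** *Every $n$-gram LM is weakly equivalent to a transformer LM with one layer, one uniform head, and $D=3$. The same parameters work under hard, sparse, and soft attention.*

*Proof intuition.* Treat the symbols as digits in a base $B$, leaving the largest digit unused, and scale the symbol at position $j$ by $B^j$. The head's average is then the numeral of Figure 1 times $B^t/t$, a factor that the positional encoding also supplies. Each history corresponds to one interval of numerals, and the unused digit leaves gaps between the intervals. Because of the gaps, four ReLUs test membership in an interval exactly. The full proof is in App. B. ∎

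## 4 Hard and Sparse Attention Transformer LMs

The formal versions of Theorem 2.1 specify the numbers of heads and layers. Theorem 3.1 uses the fewest possible of each, and adding more does no harm.

**Corollary 4.1.** *For all $L,H\ge1$ and each of hard, sparse, and soft attention, every $n$-gram LM is weakly equivalent to a transformer LM with $L$ layers and $H$ heads.*

*Proof.* Fill the first layer with $H$ copies of the head from Theorem 3.1. In later layers set $V=0$, so that every head returns its input. Let each combiner return the output of the first head. ∎

With hard attention and $(L,H)=(1,n-1)$, $(n-1,1)$, and $(1,1)$, this gives Theorems 3.1, 3.2, and 3.3 of Svete and Cotterell (2024). With sparse attention and $(L,H)=(1,n-1)$, it gives their Theorem 4.1.

## 5 Space Complexity

The model of §3 needs a number of bits linear in $t$, as does the original single-head construction. Its encodings are also unbounded, which this approach cannot avoid when $n\ge3$. If $\mathbf r$ were bounded, changing $w_{t-1}$ would move the output of a uniform head by $O(1/t)$, too little for a fixed MLP to switch between one-hot vectors (cf. Hahn, 2020).

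With $n-1$ heads or layers, Svete and Cotterell (2024) obtain more economical models. Their symbol and position encodings are separate, and the latter can be chosen either bounded or of logarithmic precision. The next theorem recovers these properties. It is not needed for Corollary 4.1, and it also implies the four original statements by itself.

**Theorem 5.1.** *Let $(L,H)$ be $(1,1)$, $(1,n-1)$, or $(n-1,1)$. Every $n$-gram LM is weakly equivalent to a transformer LM with $L$ layers, $H$ heads, $D=O(n|\Sigma|)$, and a final representation of size $|\mathcal H|$. On a padded prefix of length $t$, the entries of its contextual representations are rationals with $O(\log t)$ bits. The model can be chosen to satisfy either of the following:*

*(a) it works under both hard and sparse attention;*

*(b) it works under hard attention, and all entries of $\mathbf r$ lie in $[-1,1]$.*

*With $n-1$ heads or $n-1$ layers, $\mathbf r$ is moreover a concatenation of a position-only and a symbol-only encoding.*

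*Proof intuition.* The last $m$ positions contain each residue modulo $m$ once. The head attends to the latest position of every residue and stores each symbol in the slot for its residue. The result is a circular buffer, which together with $t\bmod m$ determines the history. The full proof is in App. C. ∎

Since $|\mathcal H|\le2|\Sigma|^{n-1}$ for $|\Sigma|\ge2$, this includes the space bound in §5 of Svete and Cotterell (2024). It also achieves logarithmic precision with one head in one layer, a case that a footnote in that section leaves unresolved.

## 6 Discussion and Related Work

**Earlier proofs.** The simplest earlier proof we know is the one with $n-1$ heads (Svete and Cotterell, 2024; see also Cotterell et al., 2023, Theorem 5.4.1). It designs queries and keys, shows that each head's score peaks at the intended offset, and joins the retrieved symbols by a conjunction. Sparse attention then needs new scores and an analysis of sparsemax, the multi-layer case needs an induction, and the single-head case needs seven more lemmata. The proof of Theorem 3.1 has none of these steps. It rests on one geometric series and shares with the earlier proof the lookup in Eq. (2).

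**Strings as numerals.** The closest precursor is the single-head construction of Svete and Cotterell (2024), from which we take position-scaled symbols and the two-ReLU threshold. Their scale $10^{-j}$ makes the *oldest* symbol the most significant. They cut off the old symbols with a non-linear scoring function, normalize by an $\ell_1$ norm, and extract the digits with an MLP of depth $n-1$. Reversing the order of significance removes the cutoff. Scaling the thresholds removes the normalization, and testing whole intervals removes the digit extraction.

A gapped numeral with the newest symbol first is the classical stack encoding of Siegelmann and Sontag (1995) for recurrent networks. In work on in-context learning, Rajaraman et al. (2024) and Ekbote et al. (2025) encode recent symbols with geometric attention weights, confined to a window by relative positional encodings. Our contribution is the observation that, with the stack ordering, a plain average over the whole prefix represents an $n$-gram LM exactly at all lengths.

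**Uniform and soft attention.** It is well known that uniform attention is both hard and soft (e.g., Sälzer et al., 2025). Comparing quantities with a shared denominator $t$ and trading heads for layers are also standard techniques (Yang et al., 2025b). Yang et al. (2024) already detect $n$-grams exactly with soft attention and unbounded encodings, by approximating hard attention and rounding over several layers. For soft attention, Theorem 3.1 therefore adds a smaller model and a shorter argument. Their use of position parity to look one step back is a relative of the residues in App. C.

**Probabilistic representational capacity.** Yang et al. (2025a) relate LMs with rightmost unique-hard attention to temporal logic and counter-free automata. Their class contains the $n$-gram LMs. That route relies on substantial equivalence theorems and a different attention mechanism, and it does not give the single-layer statements proved here.

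## 7 Conclusion

Transformer LMs can represent $n$-gram LMs without selecting any positions. One average and two thresholds per history prove the theorem for hard, sparse, and soft attention with any number of heads and layers. Selecting positions remains useful for saving space, and one head suffices for that too.

## Limitations

Our results concern representation and say nothing about what training finds. The encodings in Theorem 3.1 grow exponentially and are unsuitable for implementation. Like the original single-head construction, both of our single-layer, single-head models encode symbol and position jointly; we obtain separate encodings with $n-1$ heads or layers. As in the original work, our bounded encodings apply only to hard attention. The hidden layer of $F$ has $4|\mathcal H|$ units in Theorem 3.1 and at most $(n-1)|\mathcal H|$ in Theorem 5.1, whereas the original multi-head construction uses one unit per history.

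## Ethics Statement

This work is mathematical and involves no data or human subjects. We foresee no ethical concerns.

## References

Ryan Cotterell, Anej Svete, Clara Meister, Tianyu Liu, and Li Du. 2023. Formal aspects of language modeling. arXiv:2311.04329.

Chanakya Ekbote, Marco Bondaschi, Nived Rajaraman, Jason D. Lee, Michael Gastpar, Ashok Vardhan Makkuva, and Paul Pu Liang. 2025. What one cannot, two can: Two-layer transformers provably represent induction heads on any-order Markov chains. In *NeurIPS*. arXiv:2508.07208.

Michael Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8:156–171.

André F. T. Martins and Ramón F. Astudillo. 2016. From softmax to sparsemax: A sparse model of attention and multi-label classification. In *ICML*, pages 1614–1623.

Nived Rajaraman, Marco Bondaschi, Kannan Ramchandran, Michael Gastpar, and Ashok Vardhan Makkuva. 2024. Transformers on Markov data: Constant depth suffices. In *NeurIPS*. arXiv:2407.17686.

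Marco Sälzer, Chris Köcher, Alexander Kozachinskiy, Georg Zetzsche, and Anthony Widjaja Lin. 2025. The counting power of transformers. arXiv:2505.11199.

Hava T. Siegelmann and Eduardo D. Sontag. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150.

Lena Strobl, William Merrill, Gail Weiss, David Chiang, and Dana Angluin. 2024. What formal languages can transformers express? A survey. *TACL*, 12. arXiv:2311.00208.

Anej Svete and Ryan Cotterell. 2024. Transformers can represent $n$-gram language models. In *NAACL*, pages 6845–6881. arXiv:2404.14994.

Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan N. Gomez, Łukasz Kaiser, and Illia Polosukhin. 2017. Attention is all you need. In *NeurIPS*.

Andy Yang, Lena Strobl, David Chiang, and Dana Angluin. 2024. Simulating hard attention using soft attention. arXiv:2412.09925.

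Andy Yang, Anej Svete, Jiaoda Li, Anthony Widjaja Lin, Jonathan Rawski, Ryan Cotterell, and David Chiang. 2025a. Probability distributions computed by autoregressive transformers. arXiv:2510.27118.

Andy Yang, Christopher Watson, Anton Xue, Satwik Bhattamishra, Jose Llarena, William Merrill, Emile Dos Santos Ferreira, Anej Svete, and David Chiang. 2025b. The transformer cookbook. arXiv:2510.00368.

## A Modeling Assumptions

All models in Table 1 are causally masked and keep their residual connections. They use dot-product scores, linear $Q,K,V$, a final MLP with one hidden layer, and no layer normalization. No parameter depends on the string length.

| Result | Attention | Layers, heads | Positional information | Bits per entry |
|---|---|---|---|---|
| Thm. 3.1, Cor. 4.1 | hard, sparse, soft | any | $B^j$, $B^j/j$ | $O(t)$ |
| Thm. 5.1(a) | hard, sparse | $(1,1)$, $(1,m)$, $(m,1)$ | $j$, $j\bmod m$ | $O(\log t)$ |
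| Thm. 5.1(b) | hard | $(1,1)$, $(1,m)$, $(m,1)$ | $1/j$, $j\bmod m$ | $O(\log t)$ |

*Table 1: The assumptions behind each result, with $m=n-1$.*

## B Proofs: Uniform Attention

**Theorem 3.1.** *Every $n$-gram LM is weakly equivalent to a transformer LM with one layer, one uniform head, and $D=3$. The same parameters work under hard, sparse, and soft attention.*

*Proof.* Fix an integer $B\ge|\Sigma|+2$ and identify the symbols of $\underline\Sigma$ with distinct digits in $\{0,\dots,B-2\}$. Give each history $\boldsymbol h=h_1\cdots h_m$ the code

$$c(\boldsymbol h)=\sum_{i=1}^mh_iB^i.$$

The codes are distinct multiples of $B$.

**The average.** Set $Q=K=0$ and

$$\mathbf r(w,j)=\big(wB^j;\ B^j/j;\ 0\big),\qquad V(x_1;x_2;x_3)=(0;\ 0;\ B^mx_1).$$

Take a padded prefix $w_1\cdots w_t$ with history $\boldsymbol h^*$. All scores are zero, so each type of attention gives every position weight $1/t$. For sparse attention, this holds because the uniform vector has the least norm among probability vectors. The output at position $t$ is therefore $\mathbf z=(w_tB^t;\ u;\ a)$, where

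$$u=\frac{B^t}{t}\ge1,\qquad a=\frac1t\sum_{j=1}^tw_jB^{j+m}=u\sum_{j=1}^tw_jB^{j-(t-m)}.$$

The last $m$ terms of the final sum add up to $c(\boldsymbol h^*)$. The remaining terms have distinct non-positive exponents. Hence

$$a=u\,\big(c(\boldsymbol h^*)+\rho\big),\qquad 0\le\rho\le(B-2)\sum_{i\ge0}B^{-i}=\frac{(B-2)B}{B-1}<B-1.\tag{3}$$

**The thresholds.** Let $\sigma(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$, which equals $0$ for $x\le0$ and $1$ for $x\ge1$. Let $k$ be a multiple of $B$. By Eq. (3),

$$ku-a=u\,\big(k-c(\boldsymbol h^*)-\rho\big).$$

This is at most $0$ if $k\le c(\boldsymbol h^*)$. Otherwise $k\ge c(\boldsymbol h^*)+B$, and it exceeds $1$. Thus $\sigma(ku-a)=\mathbb 1\{k>c(\boldsymbol h^*)\}$.

For each $\boldsymbol h\in\mathcal H$, define

$$F(\mathbf z)_{\boldsymbol h}=\sigma\big((c(\boldsymbol h)+B)\,u-a\big)-\sigma\big(c(\boldsymbol h)\,u-a\big).$$

Since $u$ and $a$ are coordinates of $\mathbf z$ and the codes are constants, $F$ is an MLP with one hidden layer. Its value is

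$$F(\mathbf z)_{\boldsymbol h}=\mathbb 1\{c(\boldsymbol h)\ge c(\boldsymbol h^*)\}-\mathbb 1\{c(\boldsymbol h)>c(\boldsymbol h^*)\}=\mathbb 1\{\boldsymbol h=\boldsymbol h^*\}.$$

So $F(\mathbf z)=[\![\boldsymbol h^*]\!]$, and Eqs. (1) and (2) give weak equivalence. ∎

## C Proofs: Space Complexity

We first record when sparse attention agrees with hard attention. This is a known property of sparsemax (cf. Martins and Astudillo, 2016), which we prove for completeness.

**Lemma C.1.** *If $\mathbf s$ is zero on a non-empty set $W$ and at most $-1$ elsewhere, then sparse attention returns the uniform distribution $\boldsymbol\alpha^*$ on $W$.*

*Proof.* The vector $\mathbf s-\boldsymbol\alpha^*$ equals $-1/|W|$ on $W$ and is no larger elsewhere. Hence $\langle\mathbf s-\boldsymbol\alpha^*,\boldsymbol\alpha-\boldsymbol\alpha^*\rangle\le0$ for every probability vector $\boldsymbol\alpha$. Expanding the square gives $\|\boldsymbol\alpha-\mathbf s\|^2\ge\|\boldsymbol\alpha^*-\mathbf s\|^2+\|\boldsymbol\alpha-\boldsymbol\alpha^*\|^2$. ∎

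*Proof of Theorem 5.1.* Let $g(j)=j$ for (a) and $g(j)=-1/j$ for (b). Both functions are strictly increasing. Let $\mathbf e_j\in\mathbb R^m$ be the one-hot encoding of $j\bmod m$, and let $W_j=\{i\ge1: j-m<i\le j\}$. Define

$$\mathbf q_j=\Big(1;\ -\sum_{i\in W_j}g(i)\,\mathbf e_i\Big),\qquad \mathbf k_j=\big(g(j);\ \mathbf e_j\big),\qquad \mathbf r(w,j)=\big(\mathbf q_j;\ \mathbf k_j;\ [\![w]\!]\otimes\mathbf e_j;\ \mathbf 0\big),$$

where the last two blocks of $\mathbf r$ each have size $m|\underline\Sigma|$.

**One head.** Let $Q$ and $K$ extract the first and second blocks. Let $V$ write $m$ times the third block into the fourth and zero elsewhere. Fix $t\ge m$. Every $j\le t$ is congruent modulo $m$ to exactly one $j^*\in W_t$. We have $j\le j^*$, with equality exactly when $j\in W_t$. The score

$$\langle\mathbf q_t,\mathbf k_j\rangle=g(j)-g(j^*)\tag{4}$$

is therefore zero on $W_t$ and negative elsewhere. In case (a), the negative scores are at most $-1$. So hard attention is uniform on $W_t$, and in case (a) sparse attention is too, by Lemma C.1. The fourth block of the output is

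$$\mathbf b_t=\sum_{j\in W_t}[\![w_j]\!]\otimes\mathbf e_j.\tag{5}$$

**Reading the history.** The output $\mathbf z$ contains $\mathbf v=(\mathbf e_t;\mathbf b_t)$, a binary vector with exactly $m+1$ ones. This vector determines the history: $\mathbf e_t$ gives the residues of $t-m+1,\dots,t$, and $\mathbf b_t$ gives the symbol at each residue. Let $U_{\boldsymbol h}$ be the set of the at most $m$ such vectors that arise with history $\boldsymbol h$. These sets are disjoint. Two binary vectors with $m+1$ ones have inner product $m+1$ if they are equal and at most $m$ otherwise. Consequently,

$$F(\mathbf z)_{\boldsymbol h}=\sum_{\mathbf u\in U_{\boldsymbol h}}\mathrm{ReLU}\big(\langle\mathbf u,\mathbf v\rangle-m\big)$$

defines the one-hot encoding of the history. Eqs. (1) and (2) give weak equivalence.

**Several heads or layers.** Replace the third block of $\mathbf r$ by $[\![w]\!]$, which separates symbol from position. For each residue $c$, use a head with the same query, the key

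$$\big(g(j)-\mathbb 1\{j\not\equiv c\};\ \mathbf e_j\big),$$

and a value that writes $[\![w_j]\!]\otimes\mathbf e_c$ into the fourth block. The key is linear in $\mathbf k_j$ because the indicator is a sum of coordinates of $\mathbf e_j$. The score is that of Eq. (4) minus $\mathbb 1\{j\not\equiv c\}$. By the argument above, the head attends only to the $j\in W_t$ with $j\equiv c$, so it contributes that term of Eq. (5).

These $m$ heads never read the fourth block or alter the first three. We can place them in one layer, with a combiner that keeps one copy of the first three blocks and adds the fourth blocks. We can also place them in $m$ successive layers, where the residual connections do the addition. Both arrangements produce $\mathbf b_t$, so the history is read off as before.

**Size.** In every case $D\le2(m+1)+2m|\underline\Sigma|=O(n|\Sigma|)$. Each entry of $\mathbf r(w,j)$ is $0$, $1$, or $\pm g(i)$ for some $i\le j$, and so lies in $[-1,1]$ in case (b). Attention changes only the fourth block, which is binary at positions $j\ge m$. At a padding position $j<m$, all visible symbols are BOS and the single head's scores are all zero, so the entries of that block lie in $\{0,1,m/j\}$. Every entry is thus a fraction whose numerator and denominator have absolute value at most $t$, and it takes $O(\log t)$ bits. ∎
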